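# Preconditioning Random Features for Subquadratic Kernel Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vendi score, the information gain and the effective dimension depend on the whole spectrum of an $n\times n$ kernel matrix. In high dimension, known estimators need essentially quadratic time in the worst case, because the matrix may be far from both sparse and low rank. We remove this barrier for the Gaussian kernel. For any $n$ points in $\mathbb R^d$ and any lengthscale, we approximate the Vendi score within a factor $1\pm\varepsilon$ in $\tilde O(d\,n^{1.63}\varepsilon^{-4.26})$ operations. At constant regularization, the same exponent of $n$ holds for the information gain, the effective dimension and kernel ridge regression. The method uses a preconditioner to reduce the variance of random Fourier features. We build the preconditioner one coordinate at a time, so that multiplying the stochastic residual by a vector reduces to products of matrices with about $\sqrt n$ columns. The results extend to Matérn and rational quadratic kernels. Under the orthogonal vectors conjecture, the dependence on $1/\varepsilon$ cannot be made polylogarithmic.

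## 1 Introduction

The entropy of a normalized kernel matrix measures how diverse a dataset is (Bach, 2023). Its exponential, the Vendi score, is widely used to evaluate generative models (Friedman & Dieng, 2023). Two closely related quantities, the information gain and the effective dimension, govern regret in kernel bandits and generalization in kernel regression. All three are expensive to compute. For this reason, a recent study of generative models restricts its Vendi scores to about 20,000 samples (Farnia et al., 2026).

**Spectral Sums via Matrix-Vector Products.** Stochastic trace estimation replaces an eigendecomposition by products with the kernel matrix. Wenger et al. (2022) showed that a preconditioner helps such estimators twice. It accelerates the Krylov iteration, and it accounts deterministically for part of the answer, so that only a small residual is sampled. A preconditioner of size $\ell$ and $\ell$ random samples then give a much smaller error than either alone.

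**The Quadratic Barrier.** Even one direct product with the kernel matrix costs $n^2$ operations. Fast transforms avoid this cost in low dimension, and other methods exploit low rank or sparsity. A kernel matrix need not have any of these properties.

For example, take $n$ unit vectors with pairwise inner products at most $n^{-c}$ in absolute value. They exist in dimension $O(n^{2c}\log n)$. If $G$ is their Gram matrix, their Gaussian kernel matrix is $e^{-1}\sum_j G^{\circ j}/j!$, with entrywise powers. Every entry is at least $e^{-2}$. Every eigenvalue is $\Omega(1)$, since $G^{\circ j}$ is close to the identity for $j>1/c$.

To our knowledge, it has been open whether the Vendi score can be approximated for all inputs in time $n^{2-\Omega(1)}\operatorname{poly}(d,1/\varepsilon)$.

**Contributions.** We answer this question affirmatively by applying the decomposition of Wenger et al. to the kernel matrix itself. We prove that

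(a) *preconditioning reduces the variance of random features*, so that about $\sqrt n$ random frequencies do the work of $n$ (Theorem 1).

The resulting operator has a structure suited to fast matrix multiplication. This gives

(b) *subquadratic approximate products and solves* with any Gaussian kernel matrix (Corollary 1 and Theorem 2), and

(c) *subquadratic estimators* of the effective dimension, the information gain and the Vendi score (Theorems 3 and 4).

Finally, we show that

(d) *high precision requires essentially quadratic time*, under the orthogonal vectors conjecture (Proposition 2).

## 2 Background

Let $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, and let $K_{ij}=\exp(-\|x_i-x_j\|^2/2)$. Lengthscales are absorbed into the points, which are arbitrary. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the spectral norm of a matrix.

### 2.1 Spectral Statistics of Kernel Matrices

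Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $K$. They sum to $n$. The *kernel entropy*, *effective dimension* and *information gain* are

$$H=\sum_i\frac{\mu_i}{n}\log\frac n{\mu_i},\qquad \mathcal N(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad \gamma(\lambda)=\tfrac12\log\det(I+K/\lambda).$$

The *Vendi score* is $e^H$. Integrating one eigenvalue at a time gives

$$nH=\int_0^\infty\Big(\mathcal N(s)-\frac n{n+s}\Big)ds,\qquad 2\gamma(\lambda)=\int_\lambda^\infty\frac{\mathcal N(s)}s\,ds. \tag{1}$$

Since $0\le\mu_i\le n$, we also have

$$\frac n{n+s}\le\mathcal N(s)\le\min\Big\{n,\frac ns\Big\}. \tag{2}$$

Throughout, $N=1+n/\lambda$ and $\varepsilon,\delta\in(0,\frac12]$.

### 2.2 Numerical Toolbox

We count operations in exact arithmetic. As is customary, elementary functions and random draws have unit cost, and a $k\times k$ Hermitian eigendecomposition costs $O(k^3)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$, $\lambda+1/\lambda$, $1/\varepsilon$ and $1/\delta$.

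**Fast Matrix Multiplication.** Fix $\beta\in(1,2]$ such that matrix products with dimensions $\ell,\ell,\ell^2$, in any order, cost $O(\ell^{2+\beta})$. One may take $\beta=1.26$ (Le Gall, 2012). By blocking, a product with dimensions $\ell,\ell,n$ costs $O(\mathsf M(\ell))$, where

$$\mathsf M(\ell)=(n+\ell^2)\,\ell^\beta .$$

**Stochastic Trace Estimation.** For a positive semidefinite matrix, Hutch++ returns the trace within a factor $1\pm\varepsilon$ with probability $1-\delta$. It uses $O(\varepsilon^{-1}\log(1/\delta))$ matrix-vector products (Meyer et al., 2021) and $\tilde O(n\varepsilon^{-2})$ further operations.

**Random Fourier Features.** A Gaussian kernel matrix equals $\mathbb E[zz^*]$, where $z_i=e^{\mathrm i\omega^\top x_i}$ and $\omega$ is standard normal (Rahimi & Recht, 2007). The vector $z$ is an entrywise product of independent vectors, one per coordinate. We use a discrete form of this property.

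**Definition 1 (Phase Product).** A matrix is a *$(T,q)$-phase product* if it is given as $K_1\circ\dots\circ K_T$ with real factors $K_t=\mathbb E[z_tz_t^*]$. The random vectors $z_t\in\mathbb C^n$ are independent and have entries of modulus one. Each takes at most $q$ values, which are listed with their probabilities.

## 3 Kernel Matrix Approximation

Suppose for now that $K$ is a phase product. We seek a decomposition into a deterministic preconditioner and a residual whose *individual random samples* have small norm. Subtracting a low-rank matrix from $zz^*$ does not achieve this, since the difference can still have norm of order $n$.

We instead compress after each factor. Starting from $P_0=\mathbf 1\mathbf 1^\top$, write

$$P_{t-1}\circ K_t=P_t+R_t .$$

If the left side has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, then $R_t$ has the same eigenvectors and eigenvalues $\min\{\sigma_j,\sigma_\ell\}$. Thus $P_t$ has rank less than $\ell$. This is the shrinkage step of Frequent Directions (Liberty, 2013). Unrolling the recursion gives

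$$K=P_T+\mathbb E[S],\qquad S=\sum_{t=1}^T\operatorname{diag}(w_t)\,R_t\operatorname{diag}(w_t)^*, \tag{3}$$

where $w_t=z_{t+1}\circ\dots\circ z_T$ and $w_T=\mathbf 1$. The randomness acts on each $R_t$ by unitary conjugation, which preserves its norm. Our estimator is

$$\tilde K=\operatorname{Re}\Big(P_T+\frac1\ell\sum_{a=1}^\ell S_a\Big), \tag{4}$$

where $S_1,\dots,S_\ell$ are independent copies of $S$.

### 3.1 Variance-reduced Random Features

**Theorem 1 (Variance-reduced Random Features).** *Let $K$ be a $(T,q)$-phase product with eigenvalues $\mu_j$, let $\ell\ge2$, and set*

$$g(\ell)=\min_{0\le k<\ell}\frac{1}{\ell-k}\sum_{j>k}\mu_j\ \le\ \frac n\ell .$$

*The matrix $\tilde K$ is positive semidefinite and has trace $n$. It can be built in $O(Tq^3\mathsf M(\ell))$ operations and applied to a vector in $O(Tq\,\mathsf M(\ell))$ operations. If*

$$\varepsilon^2\ge\frac{3\,g(\ell)\log(4n/\delta)}{\lambda\,\ell}, \tag{5}$$

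*then with probability at least $1-\delta$,*

$$-\varepsilon(K+\lambda I)\preceq\tilde K-K\preceq\varepsilon(K+\lambda I), \tag{6}$$

$$\big|\operatorname{tr}\big((\tilde K-K)(K+\lambda I)^{-1}\big)\big|\le\varepsilon\,\mathcal N(\lambda). \tag{7}$$

*Proof.* See Section S2.

**Comparison with Existing Results.** Ordinary random Fourier features attain (6) with $\tilde O(N/\varepsilon^2)$ frequencies (Avron et al., 2017). Theorem 1 needs the square root of this number, and fewer when the spectrum decays (Table 1).

The rank of $\tilde K$ can still be of order $n$, as it must be when $K\approx I$ and $\lambda=1$. The saving comes from the structure of the features. Each is the entrywise product of one deterministic column and one random column. All of their inner products with a vector therefore come from a single matrix multiplication per factor.

*Table 1: Size $\ell$ sufficient for (6) at constant $\varepsilon$ and $\lambda\le n$, up to logarithmic factors. The first row lists the norm of one ordinary feature sample.*

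| Spectrum | Preconditioner | $g(\ell)$ | $\ell$ |
|---|---|---|---|
| any | none | $n$ | $n/\lambda$ |
| any | $P_T$ | $n/\ell$ | $(n/\lambda)^{1/2}$ |
| $\mu_j=O(nj^{-\alpha})$, $\alpha>1$ | $P_T$ | $O(n\ell^{-\alpha})$ | $(n/\lambda)^{1/(1+\alpha)}$ |
| $\mu_j=O(ne^{-cj})$ | $P_T$ | $O(ne^{-c\ell/2})$ | $1+\log(n/\lambda)$ |

### 3.2 Products

We return to the Gaussian kernel. A direct discretization of the frequencies would make $q$ grow with the diameter of the data. We avoid this by splitting each coordinate into periodic factors whose periods are proportional to distinct primes.

**Lemma 1 (Gaussian Kernels are Nearly Phase Products).** *For every Gaussian kernel matrix $K$ and $\eta\in(0,1)$, there is a $(T,q)$-phase product $K'$ with $\max_{ij}|K_{ij}-K'_{ij}|\le\eta$, where $T=O(d\log n)$ and $q=O(\log^2 n\,\log(nd/\eta))$. It can be computed in $O(nTq)$ operations.*

**Corollary 1.** *For every Gaussian kernel matrix $K$ and $\lambda>0$, one can build a positive semidefinite $\tilde K$ of trace $n$ such that, with probability $1-\delta$,*

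$$\boxed{(1-\varepsilon)(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\varepsilon)(K+\lambda I)}$$

*and $\operatorname{tr}(\tilde K(\tilde K+\lambda I)^{-1})$ is within a factor $1\pm\varepsilon$ of $\mathcal N(\lambda)$. The construction and each product with $\tilde K$ cost $\tilde O(d\,\mathsf M(\sqrt N/\varepsilon))$.*

*Proofs.* See Section S3.

### 3.3 Solves

Unpreconditioned iteration could require about $\sqrt N$ products, which would undo the saving. However, Corollary 1 becomes cheaper as $\lambda$ grows. Multiplying $\lambda$ by $a$ yields a preconditioner that needs $O(\sqrt a)$ iterations and whose products are cheaper by a factor $a^{\beta/2}$. Because $\beta>1$, we can recurse at a constant overhead.

**Theorem 2 (Preconditioned Solves).** *In the setting of Corollary 1, let $\eta\in(0,\frac12]$. At the same construction cost, one can also build a symmetric linear operator $B$ such that, with probability $1-\delta$, the conclusions of Corollary 1 hold and*

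$$(1-\eta)(\tilde K+\lambda I)^{-1}\preceq B\preceq(\tilde K+\lambda I)^{-1}.$$

*Each product with $B$ costs $\tilde O(d\,\mathsf M(\sqrt N/\varepsilon)\log(1/\eta))$.*

*Proof.* See Section S4.

With $\eta=\varepsilon$, the operator $B$ lies between $(1\pm2\varepsilon)(K+\lambda I)^{-1}$. Hence the kernel ridge regression coefficients $u=(K+\lambda I)^{-1}y$ satisfy

$$\|By-u\|_{K+\lambda I}\le2\varepsilon\|u\|_{K+\lambda I}\qquad\text{for all }y,$$

where $\|v\|_A^2=v^\top Av$.

## 4 Efficient Entropy Estimation

### 4.1 Effective Dimension and Information Gain

We estimate $\mathcal N(\lambda)$ as the trace of $I-\lambda B$. Spectral approximation alone would allow an additive error of order $\varepsilon n$. The trace bound (7) is what makes the error relative.

**Theorem 3 (Effective Dimension and Information Gain).** *For every Gaussian kernel matrix and $\lambda>0$, both $\mathcal N(\lambda)$ and $\gamma(\lambda)$ can be estimated within a factor $1\pm\varepsilon$, with probability $1-\delta$, in*

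$$\tilde O\big(d\,\varepsilon^{-1}\,\mathsf M(\sqrt N/\varepsilon)\big)$$

*operations. For constant $\lambda$ and $\varepsilon$, this is $\tilde O(d\,n^{1.63})$.*

*Proof.* See Section S5.

### 4.2 Entropy and the Vendi Score

By (1), the entropy is determined by the effective dimension across scales. Polylogarithmically many evaluations suffice.

**Theorem 4 (Kernel Entropy).** *For every Gaussian kernel matrix, Algorithm 2 returns $\hat H$ with $|\hat H-H|\le3\varepsilon$, with probability $1-\delta$. It uses $\tilde O(d\,n^{1+\beta/2}\varepsilon^{-3-\beta})$ operations.*

*Proof.* See Section S5.

Running the algorithm with accuracy $\varepsilon/6$ and $\beta=1.26$ gives our main result.

**Corollary 2.** *In $\tilde O(d\,n^{1.63}\varepsilon^{-4.26})$ operations one can compute $\hat V$ such that*

$$\boxed{\ \mathbb P\big(|\hat V-e^H|\le\varepsilon\,e^H\big)\ge1-\delta.\ }$$

### 4.3 Kernel Choice

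The construction is compatible with mixtures over lengthscales.

**Proposition 1 (Scale Mixtures).** *Fix a kernel $k(x,y)=\int e^{-s\|x-y\|^2/2}\,d\pi(s)$, where $\pi$ is a probability measure with $\pi([1/u,u])\ge1-Cu^{-c}$ for all $u\ge1$ and some constants $C,c>0$. Assume Gauss quadrature rules for $\pi$ on dyadic intervals are available. Then Corollaries 1 and 2 and Theorems 2–4 hold for $k$.*

*Proof.* See Section S5.

The quadrature rules do not depend on the data. The proposition covers Matérn kernels, for which $\pi$ is an inverse gamma distribution, and rational quadratic kernels, for which it is a gamma distribution.

### 4.4 Algorithms

**Algorithm 1: Preconditioned Random Features**

*Input:* a $(T,q)$-phase product and a size $\ell$.

1. Set $\Psi_0\gets\mathbf 1$.
2. For $t=1,\dots,T$:
   - Let $\Phi_t$ have one column $\sqrt{\mathbb P(z_t=z)}\,z$ for each value $z$ of $z_t$.
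   - Let $F$ be the row-wise Kronecker product of $\Psi_{t-1}$ and $\Phi_t$.
   - Compute $F^*F=V\operatorname{diag}(\sigma_j)V^*$ with $\sigma_1\ge\sigma_2\ge\cdots$.
   - Set $\tau_t\gets\sigma_\ell$, or $\tau_t\gets0$ if $F$ has fewer than $\ell$ columns.
   - Set $s_j\gets\tau_t/\sigma_j$ if $\sigma_j>\tau_t$, and $s_j\gets1$ otherwise.
   - Set $\Xi_t\gets FV\operatorname{diag}(\sqrt{s_j})$ and $\Psi_t\gets FV\operatorname{diag}(\sqrt{1-s_j})$, dropping zero columns.
3. Draw $\ell$ independent copies of $(z_1,\dots,z_T)$. Store the resulting copies of $w_t$ as the columns of $W_t$.
4. Return the following map on real vectors, with matrix products evaluated from right to left:

$$v\mapsto\operatorname{Re}\Big(\Psi_T\Psi_T^*v+\frac1\ell\sum_t\big[W_t\circ\big(\Xi_t\,\Xi_t^*\operatorname{diag}(v)\overline{W_t}\big)\big]\mathbf 1\Big).$$

**Algorithm 2: Kernel Entropy**

*Input:* the points, $\varepsilon$ and $\delta$.

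1. Set $J\gets\lceil\log_2(n/\varepsilon^2)\rceil$ and $\lambda_j\gets2^j\varepsilon$ for $0\le j\le J$.
2. For $j=0,\dots,J-1$:
   - Set $\varepsilon_j\gets\varepsilon/(J\min\{\lambda_j,1\})$.
   - Estimate $I_j=\int_{\lambda_j}^{2\lambda_j}\mathcal N(s)\,ds$ by $\hat I_j$, with relative error $\varepsilon_j$ and failure probability $\delta/J$. Use Gauss–Legendre quadrature and Theorem 3 at each node.
3. Return $\hat H=\frac1n\sum_j\hat I_j-\log\frac{n+\lambda_J}{n+\lambda_0}$.

**Computational Complexity.** At constant accuracy, the work is dominated by $\tilde O(d)$ matrix products with dimensions $\sqrt n,\sqrt n,n$. Any subcubic multiplication algorithm therefore gives a subquadratic exponent. Strassen's algorithm permits $\beta=1.81$ and gives $\tilde O(d\,n^{1.91})$.

### 4.5 Related Work

Spectral sums of explicit dense matrices can be estimated without a full decomposition (Musco et al., 2018; Dereziński & Sidford, 2026). These methods read all $n^2$ entries. Preconditioned estimators (Wenger et al., 2022; Cortinovis & Toni, 2026) reduce the number of matrix-vector products, while we also reduce the cost of each.

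Nyström methods and random features (Musco & Musco, 2017; Avron et al., 2017; Rudi et al., 2018) are efficient when the effective dimension is small, and can then be faster than our method. Their cost is at least quadratic when it is of order $n$. Ospanov et al. (2024) apply random features to the Vendi score. Ospanov & Farnia (2024) show that such low-rank estimators approximate a truncated version of the score.

Fast transforms apply in low dimension (Greengard & Strain, 1991; Alman et al., 2020). In high dimension, density estimation gives subquadratic algorithms for the sum of the entries, the top eigenvalue and products with nonnegative vectors (Backurs et al., 2021; Shah et al., 2025). For the Gaussian kernel, this covers the Rényi entropies of orders $2$ and $\infty$, but not $H$. Indyk et al. (2025) handle signed vectors under a sparsity assumption. Lower bounds on the number of kernel evaluations (Fernandez et al., 2019) do not apply to our algorithm, which uses the coordinates of the points.

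Several of our tools come from earlier work. The sweep over factors resembles the tensor-train SVD (Oseledets, 2011). The bound involving $g(\ell)$ adapts the analysis of Frequent Directions (Ghashami et al., 2016). Evaluating product features through matrix multiplication is familiar from computer algebra (Brent & Kung, 1978; Nüsken & Ziegler, 2004), and Valiant (2015) used fast multiplication to find correlated pairs in subquadratic time. Recursive Chebyshev preconditioning follows Spielman & Teng (2014), and Dereziński & Sidford (2026) use chains of increasingly regularized systems. The new ingredients are the estimator (3)–(4) and its consequences.

## 5 Limits of the Approach

Our results are theoretical, and we report no experiments. The speedup depends on fast matrix multiplication, and we do not analyze rounding errors. The running time is linear in $d$, so at constant accuracy it is strongly subquadratic in total for $d\le n^{0.36}$. We do not claim that the exponent $1.63$ is optimal.

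Some loss at high precision is unavoidable. The *orthogonal vectors conjecture* concerns deciding whether two subsets of $\{0,1\}^m$ of total size $n$ contain an orthogonal pair, one vector from each. It states that no randomized algorithm does so in time $n^{2-c}\operatorname{poly}(m)$ for any $c>0$. It follows from the randomized strong exponential time hypothesis (Williams, 2005). We adapt the approach of Backurs et al. (2017) to the entropy.

**Proposition 2 (High Precision is Hard).** *Under the orthogonal vectors conjecture, for no $c>0$ can $H$ be estimated to additive error $\varepsilon$ in time $n^{2-c}\operatorname{poly}(d,\log(1/\varepsilon))$.*

*Proof.* See Section S6.

## 6 Conclusion

A Gaussian kernel matrix can be dense and have no small eigenvalues, yet still admit fast approximate products and solves. A preconditioner built along the coordinates leaves a residual that can be sampled with small norm and applied through matrix multiplication. This yields strongly subquadratic estimators of the Vendi score, the information gain and the effective dimension, with no assumption on the geometry of the data. It remains open whether the same is possible without fast matrix multiplication, and whether the exponent can fall below $3/2$.

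---

# Supplementary Material

Section S1 collects standard tools. Sections S2–S4 prove the results on kernel approximation and solves. Section S5 treats the spectral statistics, and Section S6 proves the hardness result.

## S1 Background Results

**Lemma S1 (Matrix Bernstein).** *Let $X_a$ be finitely many independent, centered, Hermitian $n\times n$ matrices with $\|X_a\|\le b$ and $\|\sum_a\mathbb EX_a^2\|\le b$. For $0<\varepsilon\le1$,*

$$\mathbb P\Big(\Big\|\sum_aX_a\Big\|\ge\varepsilon\Big)\le2n\exp\Big(-\frac{3\varepsilon^2}{8b}\Big).$$

This is a special case of Theorem 1.4 of Tropp (2012), applied to both signs.

**Lemma S2 (Preconditioned Chebyshev Iteration).** *Let $A,C$ be symmetric positive definite, and let the spectrum of $CA$ lie in a known interval $[u,\kappa u]$ with $u>0$. For $\eta\in(0,\frac12]$, there is a symmetric $B$ with $(1-\eta)A^{-1}\preceq B\preceq A^{-1}$. It can be applied using $O(\sqrt\kappa\log(1/\eta))$ products with $A$ and $C$ and as many vector operations.*

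*Proof.* A shifted and scaled Chebyshev polynomial $r$ of degree $O(\sqrt\kappa\log(1/\eta))$ satisfies $r(0)=1$ and $|r|\le\eta/2$ on the interval. Put

$$p(x)=\frac{1-r(x)}{(1+\eta/2)\,x},\qquad B=p(CA)\,C.$$

With $Z=A^{1/2}CA^{1/2}$, we have $A^{1/2}BA^{1/2}=Zp(Z)$. This matrix is symmetric with eigenvalues in $[1-\eta,1]$. ∎

**Lemma S3 (Gauss Quadrature).** *Let $\pi$ be a finite positive measure on $[u,2u]$. Let $f$ be analytic with $|f|\le F$ on the disc $|s-3u/2|\le u$. The $p$-point Gauss rule for $\pi$ integrates $f$ with error at most $4^{1-p}F\,\pi([u,2u])$.*

*Proof.* The rule has nodes in $[u,2u]$, has nonnegative weights, and is exact for degrees below $2p$. By Cauchy's estimates, the Taylor polynomial of degree $2p-1$ at $3u/2$ approximates $f$ on the interval within $F\sum_{j\ge2p}2^{-j}=2F4^{-p}$. Apply this bound to both the integral and the rule. ∎

## S2 Variance-reduced Random Features

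**Proof of Theorem 1.**

*The decomposition.* In Algorithm 1, set $P_t=\Psi_t\Psi_t^*$ and $R_t=\Xi_t\Xi_t^*$. Since $\Phi_t\Phi_t^*=K_t$, step $t$ satisfies

$$P_{t-1}\circ K_t=FF^*=P_t+R_t .$$

The columns of $FV$ are orthogonal with squared norms $\sigma_j$. Hence $\Psi_t$ has fewer than $\ell$ columns, and the nonzero eigenvalues of $R_t$ are the nonzero values $\min\{\sigma_j,\tau_t\}$. In particular,

$$\|R_t\|\le\tau_t,\qquad\operatorname{tr}R_t\ge\ell\tau_t .$$

Let $K_{>t}=K_{t+1}\circ\dots\circ K_T$, with $K_{>T}=\mathbf 1\mathbf 1^\top$. Then

$$P_{t-1}\circ K_{>t-1}=P_t\circ K_{>t}+R_t\circ K_{>t}.$$

Summing over $t$ gives $K=P_T+\sum_tR_t\circ K_{>t}$. By independence, $K_{>t}=\mathbb E[w_tw_t^*]$, which proves (3).

*Size of a sample.* Write $P=P_T$ and $\Delta=\sum_t\tau_t$. Each $\operatorname{diag}(w_t)$ is unitary, so

$$P\succeq0,\qquad\mathbb ES=K-P,\qquad0\preceq S\preceq\Delta I,\qquad\operatorname{tr}S=\operatorname{tr}(K-P). \tag{S1}$$

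The last two properties hold for every realization. It follows that $\tilde K\succeq0$ and $\operatorname{tr}\tilde K=n$.

Let $\Pi$ project onto the top $k$ eigenvectors of $K$, with $\Pi=I$ if $k\ge n$. We have both $K-P\preceq\Delta I$ and $K-P\preceq K$. Therefore

$$\ell\Delta\le\operatorname{tr}(K-P)=\operatorname{tr}\big(\Pi(K-P)\big)+\operatorname{tr}\big((I-\Pi)(K-P)\big)\le k\Delta+\sum_{j>k}\mu_j .$$

This shows $\Delta\le g(\ell)$. If $\Delta=0$, then $\tilde K=K$. Otherwise put $b=\Delta/(\lambda\ell)$ and $A=K+\lambda I$.

*Spectral error.* The matrices $Y_a=\ell^{-1}A^{-1/2}S_aA^{-1/2}$ satisfy $0\preceq Y_a\preceq bI$ and $\sum_a\mathbb EY_a\preceq I$. Thus $\|Y_a-\mathbb EY_a\|\le b$, and

$$\sum_a\mathbb E(Y_a-\mathbb EY_a)^2\preceq\sum_a\mathbb EY_a^2\preceq bI .$$

Lemma S1 gives (6) for $P+\ell^{-1}\sum_aS_a$, except with probability $2ne^{-3\varepsilon^2/(8b)}$. Taking the real part does not change quadratic forms in real vectors, so (6) holds for $\tilde K$.

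*Trace error.* Write $\mathcal N=\mathcal N(\lambda)$ and $y=\operatorname{tr}(SA^{-1})$. Then $y\ge0$ and $\mathbb Ey\le\mathcal N$. Since $\lambda A^{-1}=I-KA^{-1}$,

$$\lambda y=\operatorname{tr}S-\operatorname{tr}(SKA^{-1}).$$

The first term is deterministic. The second lies in $[0,\Delta\mathcal N]$, because $KA^{-1}$ is positive semidefinite with trace $\mathcal N$. Hence $y$ lies in a fixed interval $[y_0,y_0+\Delta\mathcal N/\lambda]$ with $y_0\ge0$. Consequently,

$$\operatorname{Var}y\le\mathbb E(y-y_0)^2\le\frac{\Delta\mathcal N}\lambda\,\mathbb Ey\le\frac{\Delta\mathcal N^2}\lambda .$$

The independent variables $(y_a-\mathbb Ey)/(\ell\mathcal N)$ are therefore bounded by $b$ and have total variance at most $b$. Their sum is $\operatorname{tr}((\tilde K-K)A^{-1})/\mathcal N$. Lemma S1 in dimension one gives (7), except with probability $2e^{-3\varepsilon^2/(8b)}$.

By (5), $e^{-3\varepsilon^2/(8b)}\le\delta/(4n)$. The two failure probabilities thus sum to at most $\delta$.

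*Cost.* The matrix $F$ has at most $q\ell$ columns. Forming $F$, $F^*F$ and $FV$ costs $O(q^2\mathsf M(\ell))$. The eigendecomposition costs $O(q^3\ell^3)=O(q^3\mathsf M(\ell))$. A backward sweep forms all $W_t$ in $O(Tn\ell)$ operations.

In step 4, column $a$ of the bracketed matrix is $\operatorname{diag}(w_t)R_t\operatorname{diag}(w_t)^*v$ for the $a$th sample. The returned map is therefore $v\mapsto\tilde Kv$. For each $t$, it uses two matrix products with dimensions $q\ell,\ell,n$ and $O(n\ell)$ further operations. This costs $O(q\,\mathsf M(\ell))$ per factor. ∎

## S3 The Gaussian Kernel

**Proof of Lemma 1.** Let $\varphi(v)=e^{-v^2/2}$ and set

$$r=\lceil\log_2(n+1)\rceil,\qquad\zeta=\frac\eta{8dr},\qquad h=\sqrt{2\log(1/\zeta)}.$$

Then $h\ge1$ and $\varphi(h)=\zeta$. All factors below have modulus at most one, so the error of a product is at most the sum of the errors of its factors. It suffices to approximate the kernel of each coordinate within $8r\zeta$.

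Fix a coordinate and divide it by $\sqrt r$, obtaining $v_1,\dots,v_n$. Its kernel is $\varphi(v_i-v_{i'})^r$.

*Bounding the range.* Sort the $v_i$ and shorten every gap longer than $h$ to length $h$. An affected entry lies in $[0,\zeta]$ both before and after this change. At an error of $\zeta$, we may thus assume that all differences $v=v_i-v_{i'}$ satisfy $|v|\le nh$.

*Making the factors periodic.* Let $p_1,\dots,p_r$ be the first $r$ primes. Put $L_j=2hp_j$ and $\langle v\rangle_j=\operatorname{dist}(v,L_j\mathbb Z)$. We claim that

$$\Big|\varphi(v)^r-\prod_{j=1}^r\varphi(\langle v\rangle_j)\Big|\le\zeta\qquad\text{for }|v|\le nh. \tag{S2}$$

If $|v|<h$, then $\langle v\rangle_j=|v|$ for all $j$, and the two terms agree.

If $|v|\ge h$, then $\langle v\rangle_j\ge h$ for some $j$. Otherwise the unique integer $m$ with $|v-2hm|<h$ would be divisible by every $p_j$. This is impossible, since $0<|m|\le(n+1)/2<\prod_jp_j$. Both terms in (S2) therefore lie in $[0,\zeta]$, which proves the claim.

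*Discretizing the frequencies.* Fix $j$ and let $\vartheta=2\pi/L_j$. Poisson summation gives

$$\sum_{\omega\in\vartheta\mathbb Z}\varphi(\omega)e^{\mathrm i\omega v}=\frac{\sqrt{2\pi}}\vartheta\sum_{m\in\mathbb Z}\varphi(v+mL_j).$$

In the sum on the right, the largest term is $\varphi(\langle v\rangle_j)$. The others total at most $2\sum_{m\ge1}\varphi(mh)\le4\zeta$. Draw $\omega\in\vartheta\mathbb Z$ with probability proportional to $\varphi(\omega)$. Dividing the identity by its value at $v=0$ shows that $\mathbb Ee^{\mathrm i\omega v}$ is within $4\zeta$ of $\varphi(\langle v\rangle_j)$.

The total weight of all frequencies is at least $\sqrt{2\pi}/\vartheta$. Those with $|\omega|>h+\vartheta$ have weight at most $\frac2\vartheta\int_h^\infty\varphi\le2\zeta/\vartheta$, and hence probability at most $\zeta$. Conditioning on $|\omega|\le h+\vartheta$ changes the expectation by at most $2\zeta$.

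The conditioned distribution is symmetric, so its characteristic function is real. It has $O(h^2p_r)=O(\log^2n\log(nd/\eta))$ atoms. The vector $(e^{\mathrm i\omega v_i})_i$ defines one factor of the phase product.

The total error for this coordinate is at most $\zeta+\zeta+6r\zeta\le8r\zeta$. There are $T=dr$ factors in all. Sorting and listing their values costs $O(nTq)$. ∎

**Proof of Corollary 1.** Put $\varepsilon'=\varepsilon/8$ and apply Lemma 1 with $\eta=\varepsilon'/(nN)$. Then

$$\|K-K'\|\le\varepsilon'/N\le\varepsilon'\lambda,$$

so $K'+\lambda I$ lies between $(1\pm\varepsilon')(K+\lambda I)$. The function $x/(x+\lambda)$ is $1/\lambda$-Lipschitz on $[0,\infty)$. By Weyl's inequality and (2), the effective dimension $\mathcal N'$ of $K'$ satisfies

$$|\mathcal N'-\mathcal N(\lambda)|\le\frac{n\varepsilon'}{\lambda N}=\frac{\varepsilon'n}{n+\lambda}\le\varepsilon'\mathcal N(\lambda).$$

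Apply Theorem 1 to $K'$ with accuracy $\varepsilon'$ and $\ell=\lceil\sqrt{3N\log(4n/\delta)}/\varepsilon'\rceil$. Condition (5) holds because $g(\ell)\le n/\ell$. The spectral claim and the cost bounds follow.

By (7), $\operatorname{tr}(\tilde K(K'+\lambda I)^{-1})$ is within a factor $1\pm\varepsilon'$ of $\mathcal N'$. Invert the spectral bounds from (6) and take the trace against $\tilde K\succeq0$. This gives

$$\frac{(1-\varepsilon')^2}{1+\varepsilon'}\le\frac{\operatorname{tr}(\tilde K(\tilde K+\lambda I)^{-1})}{\mathcal N(\lambda)}\le\frac{(1+\varepsilon')^2}{1-\varepsilon'}.$$

Both bounds lie in $[1-\varepsilon,1+\varepsilon]$. ∎

## S4 Preconditioned Solves

**Proof of Theorem 2.** Let $a\ge2$ be a constant to be chosen, and put $\lambda_j=a^j\lambda$. Let $J\ge1$ be the least positive integer with $\lambda_J\ge n$. Then $a^J\le aN$.

Set $A_0=\tilde K+\lambda I$. For $1\le j\le J$, set $A_j=\tilde K_j+\lambda_jI$, where $\tilde K_j$ comes from Corollary 1 with parameter $\lambda_j$ and accuracy $\frac12$. Give each construction failure probability $\delta/(J+1)$, and assume that all succeed.

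Since $K+\lambda_jI\preceq K+\lambda_{j+1}I\preceq a(K+\lambda_jI)$, we have

$$\frac1{3a}A_{j+1}\preceq A_j\preceq3A_{j+1}. \tag{S3}$$

We construct symmetric operators $B_j$ with $\frac12A_j^{-1}\preceq B_j\preceq A_j^{-1}$ for $j=J,\dots,1$. Since $\|\tilde K_J\|\le n\le\lambda_J$, the choice $B_J=I/(2\lambda_J)$ works.

Given $B_{j+1}$, inequality (S3) places the spectrum of $B_{j+1}A_j$ in $[1/(6a),3]$. Lemma S2 then provides $B_j$. It uses at most $c\sqrt a$ products with each of $A_j$ and $B_{j+1}$, where $c$ is an absolute constant.

For $1\le j<J$, we have $1+n/\lambda_j\le2Na^{-j}$. Also, $\mathsf M(\ell/u)\le u^{-\beta}\mathsf M(\ell)$ for $u\ge1$. A product with $A_j$, together with the accompanying vector operations, therefore costs at most $Qa^{-j\beta/2}$ for some $Q=\tilde O(d\,\mathsf M(\sqrt N))$ independent of $j$. The same bound holds at $j=J$ for a product with $B_J$, because $a^J\le aN$ and $\mathsf M(\sqrt N)\ge nN^{\beta/2}$.

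Choose $a$ so that $a^{(\beta-1)/2}\ge2c$. Unrolling the recursion, a product with $B_1$ costs at most

$$Q\sum_{j=1}^J(c\sqrt a)^j\,a^{-j\beta/2}\le Q\sum_{j\ge1}2^{-j}=Q .$$

Finally, apply Lemma S2 to $A_0$ with preconditioner $B_1$ and accuracy $\eta$. This defines $B$ and uses $O(\log(1/\eta))$ products with $A_0$ and $B_1$. ∎

## S5 Spectral Statistics

### S5.1 Effective Dimension and Information Gain

**Proof of Theorem 3.** It suffices to obtain relative error $O(\varepsilon)$ and failure probability $O(\delta)$, and then rescale both parameters by constants.

*Effective dimension.* Apply Theorem 2 with $\eta=\varepsilon/(n+\lambda)$. Then

$$\tilde K(\tilde K+\lambda I)^{-1}\preceq I-\lambda B\preceq\tilde K(\tilde K+\lambda I)^{-1}+\eta I .$$

Thus $I-\lambda B$ is positive semidefinite. By (2), $n\eta\le\varepsilon\mathcal N(\lambda)$. Together with Corollary 1, this shows that $\operatorname{tr}(I-\lambda B)$ is within a factor $1\pm2\varepsilon$ of $\mathcal N(\lambda)$. Hutch++, run with fresh randomness, estimates this trace using $\tilde O(1/\varepsilon)$ products with $B$. This gives the stated cost.

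*Integrals over dyadic intervals.* Let $f(s)$ be either $\mathcal N(s)$ or $\mathcal N(s)/s$. On the disc in Lemma S3 we have $\operatorname{Re}s\ge u/2$, so

$$|f(s)|\le f(u/2)\le16f(2u).$$

Since $f$ is positive and decreasing on $(0,\infty)$, the $p$-point Gauss–Legendre rule approximates $\int_u^{2u}f$ with relative error at most $64\cdot4^{-p}$. Its weights are nonnegative, so relative errors at the nodes carry over to the sum. Taking $p=O(\log(1/\varepsilon))$, we can estimate either integral with relative error $\varepsilon$ at cost

$$\tilde O\Big(d\,\varepsilon^{-1}\,\mathsf M\big(\sqrt{1+n/u}\,/\varepsilon\big)\Big). \tag{S4}$$

*Information gain.* Let $\Lambda=2^J\lambda$, where $J\ge0$ is least with $\Lambda\ge n/\varepsilon$. Split the second integral in (1) at the points $2^j\lambda$ and estimate each of the $J$ bounded pieces using (S4). By (2),

$$\frac n{(1+\varepsilon)\Lambda}\le\int_\Lambda^\infty\frac{\mathcal N(s)}s\,ds\le\frac n\Lambda ,$$

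so we estimate the last piece by $n/\Lambda$. All pieces are positive, and their sum therefore has relative error $O(\varepsilon)$. Dividing the failure probability among the evaluations affects only logarithmic factors. ∎

### S5.2 Kernel Entropy

**Proof of Theorem 4.** By (2), the first integrand in (1) lies between $0$ and $\min\{n,n^2/s^2\}$. Since $\lambda_0=\varepsilon$ and $\lambda_J\ge n/\varepsilon$, the ranges $s<\lambda_0$ and $s>\lambda_J$ each contribute at most $\varepsilon n$. Hence

$$\Big|H-\frac1n\sum_{j<J}I_j+\log\frac{n+\lambda_J}{n+\lambda_0}\Big|\le2\varepsilon .$$

Again by (2), $I_j\le n\min\{\lambda_j,1\}$. A relative error of $\varepsilon_j$ in $I_j$ is therefore an absolute error of at most $\varepsilon n/J$. Summing over $j$ gives $|\hat H-H|\le3\varepsilon$ with probability $1-\delta$.

For the cost, note that $\varepsilon/J\le\varepsilon_j\le1/J\le\frac12$ and

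$$\frac{1+n/\lambda_j}{\varepsilon_j^2}=\frac{J^2}{\varepsilon^2}\Big(1+\frac n{\lambda_j}\Big)\min\{\lambda_j,1\}^2\le\frac{2nJ^2}{\varepsilon^2}.$$

By (S4), the total cost is $\tilde O(d\,\varepsilon^{-1}\mathsf M(\sqrt n/\varepsilon))=\tilde O(d\,n^{1+\beta/2}\varepsilon^{-3-\beta})$. ∎

### S5.3 Scale Mixtures

**Proof of Proposition 1.** Fix an entrywise tolerance $\eta$. Conditioning $\pi$ on $[2^{-J},2^J]$, with $J=O(\log(1/\eta))$, changes the kernel uniformly by at most $\eta/3$.

Partition this range into dyadic intervals. For $t\ge0$, we have $|e^{-st}|\le1$ on the right half-plane. By Lemma S3, Gauss rules with $O(\log(1/\eta))$ nodes per interval add a total error of at most $\eta/3$. The result is a convex combination of $O(\log^2(1/\eta))$ Gaussian kernels.

Apply Lemma 1 to each component with tolerance $\eta/3$. This yields a convex combination $K'=\sum_jc_jK^{(j)}$ of phase products that is entrywise within $\eta$ of $K$.

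Run Algorithm 1 on each component, and set $P=\sum_jc_jP^{(j)}$ and $S=\sum_jc_jS^{(j)}$. These satisfy (S1) for $K'$ with $\Delta=n/\ell$. The two concentration arguments in Section S2 use only (S1), so Corollary 1 follows as before. The cost grows by a polylogarithmic factor. Sections S4, S5.1 and S5.2 use only Corollary 1, $K\succeq0$ and $\operatorname{tr}K=n$, so they apply unchanged. ∎

## S6 Hardness at High Precision

**Proof of Proposition 2.** Let $U,V\subseteq\{0,1\}^m$ be nonempty with $|U|+|V|=n$, and put $\rho=n^{-4}$. Map

$$u\mapsto(u,\mathbf 1-u,0),\qquad v\mapsto(-v,0,\mathbf 1-v)$$

into $\mathbb R^{3m}$, and scale all points by $\sqrt{\log(1/\rho)}$. Every off-diagonal kernel entry is at most $\rho$. The entry between $u\in U$ and $v\in V$ is $\rho^{m+\langle u,v\rangle}$. Let $\theta$ be the largest such cross entry.

For a point set $X$ with kernel matrix $K_X$ and entropy $H_X$, define

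$$f(X)=\operatorname{tr}(K_X\log K_X)=|X|(\log|X|-H_X).$$

The matrix $E_X=K_X-I$ has zero trace and norm at most $n\rho<1$. Therefore

$$f(X)=\sum_{j\ge2}\frac{(-1)^j}{j(j-1)}\operatorname{tr}E_X^j .$$

Identify $U$ and $V$ with their images, which are disjoint. In $\Gamma=f(U\cup V)-f(U)-f(V)$, only closed walks that visit both sets remain. Each such walk uses at least two cross entries.

The term $j=2$ lies in $[\theta^2,n^2\theta^2/4]$. The other terms have total absolute value at most

$$\frac16\sum_{j\ge3}n^j\theta^2\rho^{j-2}\le\frac{\theta^2}2 .$$

Hence $\theta^2/2\le\Gamma\le n^2\theta^2$. If an orthogonal pair exists, then $\Gamma\ge\rho^{2m}/2$. Otherwise $\Gamma\le n^2\rho^{2m+2}\le\rho^{2m}/64$.

Three entropy estimates with $\varepsilon=\rho^{2m}/(16n)$ determine $\Gamma$ within $\rho^{2m}/8$, which distinguishes the two cases. Since $d=3m$ and $\log(1/\varepsilon)=O(m\log n)$, the supposed algorithm would contradict the conjecture. ∎
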